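# Polynomial-Time Identification of Bilateral Categorial Grammars from Random Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a classical categorial grammar *bilateral* if, for each category $A$ and each side, some unambiguous word forms an $A$ with no argument on that side, and some unambiguous word forms an $A$ with just an $A$ on that side. An unambiguous left and right modifier for each category suffice, as do an unambiguous conjunction and pro-form. We prove that, for any fixed bound on the number of arguments, the phrase structure rules of a bilateral stochastic grammar can be recovered exactly, with high probability, from independent random sentences. The time is polynomial in the expected size of a phrase and in the inverse frequency of the rarest rule. All other words may be arbitrarily ambiguous, types may have any order, and the learner is not told which words are unambiguous. For rigid first-order bilateral grammars, no bound on the number of arguments is needed. If the distinguished words may have two types, learning is at least as hard as learning parity with noise.

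**Key words:** categorial grammar, grammatical inference, lexical ambiguity, method of moments, polynomial-time learning, positive data.

## 1. Introduction

A child hears strings of words and ends up with a grammar that assigns structures to them. A mathematical account of this should explain how hidden structure can be found with feasible amounts of data and computation.

Kanazawa (1996) proved that the classical categorial grammars with at most $k$ types per word are identifiable in the limit from strings, in the sense of Gold (1967). His learner tries every way of giving structures to the sample and disambiguating its words, and runs the unification algorithm of Buszkowski and Penn (1990) on each. This takes exponential time. In his closing discussion, he contrasts it with Sakakibara's (1992) algorithm, which is efficient but must be shown the tree of every sentence. He notes that nothing comparable is available for strings, even for rigid grammars, which have one type per word.

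Later work indicates why. Consistent identification of rigid grammars from strings is NP-hard (Costa Florêncio 2002), and a rigid grammar can generate a hardest context-free language (Vishnikin and Okhotin 2025). Efficient learners have been given for special cases, such as two-word alphabets (Seginer 2002) and very simple grammars, where all arguments lie on one side (Yokomori 2003).

With randomly drawn sentences, identification is possible in principle (Horning 1969), and efficiency becomes the main issue. Polynomial guarantees are known for the string distributions of certain grammars, in terms of additional distributional parameters (Clark 2006, Shibata and Yoshinaka 2016). Spectral methods assume observed tree shapes (Cohen et al. 2014) or restricted models with a known distribution of shapes (Hsu, Kakade, and Liang 2012). Closest to our aim, Clark and Fijalkow (2020) recover the grammar itself from strings. They require every nonterminal to have a word that only it generates, restrict ambiguity further, and prove convergence without a polynomial sample bound.

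In this paper, we give a polynomial-time algorithm that recovers the exact rules of any *bilateral* stochastic categorial grammar with a bounded number of arguments per type. Being bilateral is a syntactic condition involving at most four words per category. The rest of the lexicon is unrestricted, and sentences may have exponentially many parses. We assume no genericity or separation condition on the probabilities, beyond a bound on expected phrase size and a lower bound on rule frequencies.

The proof rests on one statistic: the covariance between what precedes a word and what follows it. Dependence between left and right contexts has been used heuristically to detect constituents (Clark 2001). We show that in a bilateral grammar this covariance determines which categories a word forms, and in what proportions. The rules then follow by linear algebra.

The result does not cover all rigid grammars, and it concerns random samples rather than Gold's arbitrary enumerations. Section 6 discusses these limits.

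## 2. Preliminaries

### 2.1. Categorial Grammars and Their Rules

Types are built from primitive types, including the sentence type $t$, with $/$ and $\backslash$. They combine by $A/B,\,B\Rightarrow A$ and $B,\,B\backslash A\Rightarrow A$. A categorial grammar assigns finitely many types to each word of an alphabet $\Sigma$. We assume that it has no useless types, that is, every subtype of an assigned type occurs in a parse of some sentence.

It is convenient to work with the context-free rules that such a grammar determines.

DEFINITION 1. A *rule system* has a finite set $N$ of *categories*, containing $t$, and finitely many rules of two kinds:

- *lexical rules* $A\to L\,c\,R$, with $c\in\Sigma$ and $L,R\in N^*$;
- *phrasal rules* $A\to\alpha$, with $\alpha\in N^*$ and $|\alpha|\ge2$.

We call $A$ the *result* of the rule. The *width* of the system is the largest number of category occurrences on a right-hand side. Every word is assumed to occur in some rule, and it is *unambiguous* if it occurs in exactly one.

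Write a type as $(\ldots(p|B_1)|\ldots)|B_j$, where $p$ is primitive and $|B$ means taking an argument $B$ on either side. The $B_i$ are its *arguments*, and the types $(\ldots(p|B_1)|\ldots)|B_i$, for $0\le i\le j$, are its *head subtypes*.

The rule system of a categorial grammar is obtained as follows. Its categories are $t$ and the arguments of the assigned types.

- For a type assigned to $c$, let $A$ be its longest head subtype in $N$. Include the rule $A\to LcR$, where $L$ and $R$ list, in surface order, the left and right arguments consumed in reaching $A$.
- For a non-primitive $B\in N$, let $A$ be its longest proper head subtype in $N$. Include the rule $A\to LBR$ formed in the same way.

Since there are no useless types, these head subtypes exist and all the arguments are in $N$ (Kanazawa 1996, Lemmas 43 and 44). A node of a parse tree whose type is outside $N$ must be a functor. Erasing such nodes turns the parse trees of the grammar into exactly the derivation trees of the rule system.

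We apply terminology for rule systems to the corresponding grammars. If every assigned type has at most $j$ arguments, the width is at most $j+1$. A grammar is *first-order* if all its categories are primitive, in which case there are no phrasal rules.

### 2.2. Random Sentences

A *stochastic* rule system gives each rule $\pi$ a probability $p_\pi>0$, and the probabilities of the rules with any given result sum to 1. Let $w_A$ be the random string derived from $A$. A *sentence* is a sample of $w_t$.

DEFINITION 2. For an integer $K\ge2$, a stochastic rule system is *$K$-bounded* if

(i) a derivation from any category has at most $K$ rule applications on average;

(ii) every rule is applied at least $1/K$ times on average in a derivation from $t$.

Every system with finite expected derivation sizes and no unreachable rule is $K$-bounded for some $K$.

### 2.3. Bilateral Grammars

For an unambiguous word $c$, write $L_c$ and $R_c$ for the lists in its rule. The empty list is $\epsilon$.

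DEFINITION 3. A rule system is *bilateral* if every category $A$ has unambiguous words $a,a',b,b'$, not necessarily all distinct, whose rules have result $A$ and satisfy

$$R_a=A,\qquad R_{a'}=\epsilon,\qquad L_b=A,\qquad L_{b'}=\epsilon.$$

We call these words *witnesses* for $A$.

Two words can suffice: modifiers with rules $A\to aA$ and $A\to Ab$, or a conjunction and a pro-form with rules $A\to AaA$ and $A\to a'$.

EXAMPLE 4. Let $vp$ abbreviate $np\backslash t$. The following assignments supply witnesses for four categories.

| Category | Witnesses |
|---|---|
| $t$ | **perhaps** $\mapsto t/t$; **too** $\mapsto t\backslash t$ |
| $np$ | **Mary** $\mapsto np$; **and** $\mapsto(np\backslash np)/np$ |
| $n$ | **man** $\mapsto n$; **big** $\mapsto n/n$; **who** $\mapsto(n\backslash n)/vp$ |
| $vp$ | **will** $\mapsto vp/vp$; **fast** $\mapsto vp\backslash vp$ |

Add the assignments

- **a** $\mapsto np/n$;
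- **fish** $\mapsto np,\ n,\ vp$;
- **saw** $\mapsto n,\ vp/np,\ vp/t$;
- **near** $\mapsto(n\backslash n)/np,\ (vp\backslash vp)/np$.

The resulting grammar is bilateral and has width 2. Its one phrasal rule is $t\to np\ vp$. The sentence **Mary saw a man near a fish** is structurally ambiguous. Neither $t$ nor $vp$ has an unambiguous one-word phrase.

Say that an algorithm *identifies* a stochastic rule system to accuracy $\varepsilon$ if it outputs exactly its rules and start category, up to renaming of categories, with probabilities whose distribution on derivation trees is within $\varepsilon$ of the true one in total variation.

THEOREM 5 (Main Theorem). *For each $d$ there is an algorithm with the following property. Given $K,\varepsilon,\delta$ and independent sentences from a $K$-bounded bilateral rule system of width at most $d$, it identifies the system to accuracy $\varepsilon$ with probability at least $1-\delta$. Its running time and sample size are polynomial in $K$, $1/\varepsilon$ and $1/\delta$.*

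The degree of the polynomial depends on $d$. In one important case this dependence disappears.

THEOREM 6. *For $K$-bounded bilateral grammars that are rigid and first-order, the conclusion of Theorem 5 holds with a single polynomial and no bound on the width.*

The rules of a first-order grammar are its type assignments, up to the interleaving of left and right arguments. For higher-order grammars, the rules also leave open which daughter in a phrasal rule is the functor. Strings cannot in general decide this: Example 4 has the same rules if $vp$ is primitive and $np=t/vp$.

## 3. Contexts and Their Covariances

Throughout Sections 3–5, fix a $K$-bounded bilateral system. Norms are maximum norms. The exponent in $K^{O(1)}$ may depend on $d$ where a width bound is in force, and is otherwise absolute.

### 3.1. Basic Quantities

Let $m_A$, $m_\pi$ and $m_c$ be the expected numbers of $A$-nodes, applications of $\pi$, and occurrences of $c$ in the derivation of a sentence. All lie between $1/K$ and $K$, and $m_\pi=m_Ap_\pi$ when $\pi$ has result $A$. It follows from Definition 2 that there are at most $K^2$ rules, words and categories, that the width is at most $K^2$, and that $p_\pi\ge K^{-2}$.

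Let $M_{AB}$ be the expected number of daughters of category $B$ of an $A$-node, and put

$$\Gamma=\sum_{j\ge0}M^j=(I-M)^{-1}.$$

Thus $\Gamma_{AB}$ is the expected number of $B$-nodes in a tree rooted at $A$, and $m_A=\Gamma_{tA}$. The row sums of $\Gamma$, and hence those of $I+M$, are at most $K$.

LEMMA 7. *For each fixed $j$, the $j$th moment of the number of rule applications in a derivation from any category is at most $K^{O(1)}$, with exponent depending on $j$.*

*Proof.* Use induction on $j$. The size of a tree is $1+S_1+\cdots+S_i$, where $i\le K^2$ and the subtree sizes are independent given the top rule. In the $j$th power of this sum, each term other than $S_1^j,\ldots,S_i^j$ is a product of independent lower powers. These terms have total expectation at most some $C=K^{O(1)}$.

The vector $\mu_h$ of $j$th moments of trees cut off at height $h$ therefore satisfies $\mu_{h+1}\le M\mu_h+C\mathbf1$, with $\mu_0=0$. Hence $\mu_h\le C\,\Gamma\mathbf1\le CK\mathbf1$. Let $h\to\infty$. ∎

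Write $|w|_c$ for the number of occurrences of $c$ in $w$. Define $e_A\in\mathbb R^\Sigma$ by $e_A(c)=\mathrm E|w_A|_c$. Let $\nu_c(B)$ be the sum of $m_\pi/m_c$ over the rules $\pi$ that contain $c$ and have result $B$. Then $\nu_c$ is a probability distribution on $N$, and each of its nonzero values is at least $K^{-2}$.

A rule $\pi$ with result $B$ is applied $\Gamma_{AB}m_\pi/m_B$ times on average in a tree rooted at $A$. Therefore

$$z_A(c):=\frac{e_A(c)}{m_c}=\sum_B\nu_c(B)\,\frac{\Gamma_{AB}}{m_B}.\tag{1}$$

### 3.2. Contexts

The *context* of a word occurrence, or of a node, is the pair $(u,v)$ consisting of the parts of the sentence to its left and right. Define the context distribution of a word by

$$\mathrm E_c\,F(u,v)=\frac1{m_c}\,\mathrm E\sum_{w_t=ucv}F(u,v).$$

Define $\mathrm E_A$ likewise, summing over $A$-nodes and dividing by $m_A$.

LEMMA 8. *A context of $c$ is distributed as follows. Choose a rule $\pi=(A\to LcR)$ with probability $m_\pi/m_c$. Independently draw a context $(u_0,v_0)$ of $A$, a string $u_1$ from $L$, and a string $v_1$ from $R$. Return $(u_0u_1,\,v_1v_0)$.*

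*Proof.* Fix an address in the derivation tree. Given that it holds an $A$-node, the subtree there is independent of the rest of the tree. Given also the rule applied there, the subtrees of its daughters are independent of one another. Sum over addresses and rules, using $m_\pi=m_Ap_\pi$. ∎

DEFINITION 9. The *context covariance* of $c$ is the $\Sigma\times\Sigma$ matrix

$$\kappa_c(a,b)=\mathrm E_c\big(|u|_a|v|_b\big)-\mathrm E_c|u|_a\;\mathrm E_c|v|_b.$$

LEMMA 10. *Unambiguous words with the same result have the same context covariance.*

*Proof.* In Lemma 8 there is no choice of rule. The independent strings $u_1$ and $v_1$ contribute nothing to the covariance between the two sides, so only $(u_0,v_0)$ matters. ∎

### 3.3. The Key Lemma

We need a quantitative converse to Lemma 10 that also holds for ambiguous words. For words $c,c'$, put

$$f_{cc'}(w)=\frac{|w|_c}{m_c}-\frac{|w|_{c'}}{m_{c'}}.$$

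Then

$$\mathrm E f_{cc'}(w_A)=z_A(c)-z_A(c').\tag{2}$$

Fix witnesses $a,a',b,b'$ for $A$, and put

$$f_A=f_{aa'},\qquad g_A=f_{bb'},\qquad \zeta_A=\Gamma_{AA}/m_A.$$

By (1) and (2), both $f_A$ and $g_A$ have mean zero on the phrases of *every* category.

LEMMA 11. *For all categories $A,B$ and all words $c$:*

(i) $\mathrm E_Bf_A(u)=\mathrm E_Bg_A(v)=\Gamma_{AB}/m_B$;

(ii) $\mathrm{Cov}_c\big(f_A(u),g_A(v)\big)=\zeta_A^2-\big(\zeta_A-z_A(c)\big)^2$;

(iii) $z_A(c)\le\zeta_A$.

*Proof.* A path from the root to a node is a sequence of *steps*. Each step consists of a rule and a chosen category occurrence on its right-hand side. The weight of a step is the probability of its rule, and the weight of a path is the product of the weights of its steps. The paths from $C$ to $D$ have total weight $\Gamma_{CD}$. The expectation $m_B\mathrm E_B$ is the weighted sum, over paths from $t$ to $B$, of the expectation given the path. All sums below converge absolutely by Lemma 7.

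Define the *left value* of a step to be $f_A(c)$ if its rule has a word $c$ to the left of the chosen occurrence, and 0 otherwise. Define its *right value* symmetrically, using $g_A$. A rule has at most one word, so no step has both values nonzero.

Given a path, the subtrees hanging off it are independent, and $f_A$ and $g_A$ have mean zero on each. Thus $f_A(u)$ and $g_A(v)$ are conditionally independent. Their conditional means are the sum of the left values and the sum of the right values along the path.

Since $R_a=A$ and $R_{a'}=\epsilon$, exactly one step has a nonzero left value. It leads from $A$ to $A$, and its weight times its value is $1/m_A$. The same holds for right values. Splitting paths at one occurrence of such a step gives

$$m_B\,\mathrm E_Bf_A(u)=m_B\,\mathrm E_Bg_A(v)=\Gamma_{tA}\frac1{m_A}\Gamma_{AB}=\Gamma_{AB},$$

which is (i). Splitting at one step of each kind, in either order, gives

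$$m_B\,\mathrm E_B\big(f_A(u)g_A(v)\big)=2\,\Gamma_{tA}\frac1{m_A}\Gamma_{AA}\frac1{m_A}\Gamma_{AB}=2\zeta_A\Gamma_{AB}.$$

Now apply Lemma 8. Given the rule, $u_1$ and $v_1$ add independent terms of mean zero. So (1) yields

$$\mathrm E_cf_A(u)=\mathrm E_cg_A(v)=z_A(c),\qquad \mathrm E_c\big(f_A(u)g_A(v)\big)=2\zeta_Az_A(c).$$

The covariance is $2\zeta_Az_A(c)-z_A(c)^2$, which is (ii).

For (iii), let $h$ be the expected number of $A$-nodes in a sentence that have no $A$-node above them. Then $m_A=h\Gamma_{AA}$ and $m_B\ge h\Gamma_{AB}$. Hence $\Gamma_{AB}/m_B\le1/h=\zeta_A$ for every $B$, and (iii) follows from (1). ∎

LEMMA 12 (Key Lemma). *Let $c,c'$ be any words. If $\|\kappa_c-\kappa_{c'}\|\le\theta$, then for every category $A$,*

$$|\mathrm Ef_{cc'}(w_A)|\le2K\sqrt\theta.$$

*Proof.* Put $s=\zeta_A-z_A(c)$ and $s'=\zeta_A-z_A(c')$. The absolute values of the coefficients of $f_A$ sum to at most $2K$, and likewise for $g_A$. Lemma 11(ii) therefore gives $|s^2-s'^2|\le4K^2\theta$. By Lemma 11(iii), both $s$ and $s'$ are nonnegative, so $|s-s'|^2\le|s^2-s'^2|$. Apply (2). ∎

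The witnesses appear only in the proof. The learner can check the hypothesis of Lemma 12 without knowing them.

## 4. Independence of Subsequence Statistics

We record word order by formal power series in the noncommuting variables $c\in\Sigma$. For $w=c_1\ldots c_j$, let

$$[w]=(1+c_1)\cdots(1+c_j).$$

This is the classical Magnus transform (Lothaire 1983, Chapter 6). Its coefficients count scattered subsequences of $w$, and $[ww']=[w][w']$.

Put $X_A=\mathrm E[w_A]$. For $\alpha=B_1\ldots B_j$, put $X_\alpha=X_{B_1}\cdots X_{B_j}$, with $X_\epsilon=1$. The series $X_A$ has constant term 1 and linear part $e_A$. For contexts, put

$$Z_c=\mathrm E_c([u]\otimes[v]),\qquad Z_A=\mathrm E_A([u]\otimes[v]).$$

Define $(S\otimes T)\triangleleft(P,Q)=SP\otimes QT$, extended linearly. Lemma 8 gives

$$m_cZ_c=\sum_{\pi=(A\to LcR)}m_\pi\;Z_A\triangleleft(X_L,X_R),\tag{3}$$

where the sum is over the rules containing $c$. Conditioning on the first rule of a derivation from $A$ gives

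$$\sum_{\pi=(A\to LcR)}m_\pi X_L(1+c)X_R\;=\;m_AX_A-\sum_{\pi=(A\to\alpha)}m_\pi X_\alpha.\tag{4}$$

Here the sums are over the lexical and the phrasal rules, respectively, with result $A$.

We shall read the rules off these two equations. Call a family of vectors $(v_i)$ *stably independent* if $\|\sum_iy_iv_i\|\ge K^{-O(1)}\|y\|$ for all $y$. All our spaces have dimension $K^{O(1)}$. To prove stable independence, it therefore suffices to recover $y$ from $\sum_i y_iv_i$ by a linear map with entries bounded by $K^{O(1)}$.

LEMMA 13. *The vectors $e_B$, for $B\in N$, are stably independent.*

*Proof.* For each $A$, choose an unambiguous word with result $A$, and let $p\ge K^{-2}$ be the probability of its rule. The coordinate of $\sum_By_Be_B$ at this word is $p\,(y\Gamma)_A$. Dividing these coordinates by the respective probabilities gives $y\Gamma$. Multiplying by $I-M$ gives $y$. ∎

LEMMA 14. *Fix $d$, and truncate all series after total degree $d+1$. Each of the following families is stably independent:*

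(i) *the $X_\alpha$ with $|\alpha|\le d$;*

(ii) *the $Z_A\triangleleft(X_L,X_R)$ with $A\in N$ and $|L|+|R|\le d$.*

*Proof.* Put $x_B=X_B-1$, and let $x_\alpha$ be the corresponding product. The changes of basis between the $X_\alpha$ and the $x_\alpha$ have entries bounded in terms of $d$, so we may work with the $x_\alpha$.

For $\alpha=B_1\ldots B_j$, the lowest-degree part of $x_\alpha$ is $e^\alpha=e_{B_1}\cdots e_{B_j}$, of degree $j$. Applying the left inverse from Lemma 13 in each position shows that the $e^\alpha$ of a given degree are stably independent. All coefficients of our truncated series are bounded by $K^{O(1)}$, by Lemma 7.

(i) Recover the coefficients of $\sum y_\alpha x_\alpha$ in order of increasing $|\alpha|$. After the terms with $|\alpha|<j$ have been subtracted, the part of degree $j$ is $\sum_{|\alpha|=j}y_\alpha e^\alpha$. This determines the coefficients with $|\alpha|=j$.

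(ii) Consider

$$S=\sum_{A,\alpha,\beta}y_{A\alpha\beta}\;\mathrm E_A\big([u]x_\alpha\otimes x_\beta[v]\big).$$

Suppose the terms with $|\alpha|+|\beta|<i+j$ have been recovered and subtracted. We recover those with $(|\alpha|,|\beta|)=(i,j)$.

The part of $S$ of bidegree $(i,j)$ is

$$\sum_{|\alpha|=i,\,|\beta|=j}s_{\alpha\beta}\;e^\alpha\otimes e^\beta,\qquad\text{where } s_{\alpha\beta}=\sum_Ay_{A\alpha\beta}.$$

So the numbers $s_{\alpha\beta}$ are determined.

Next fix a category $C$. Take the part of $S$ of bidegree $(i+1,j)$, and replace the first letter $c$ of each left-hand monomial by the number $f_C(c)$. Only two kinds of terms can contribute.

*Terms with $|\alpha|=i+1$.* Here the first letter comes from some $e_B$. Since $f_C$ has mean zero on every category, these terms vanish.

*Terms with $(|\alpha|,|\beta|)=(i,j)$.* Here the extra degree on the left comes either from $x_\alpha$ or from $[u]$. In the first case the factor multiplying $y_{A\alpha\beta}$ does not depend on $A$. The total of these contributions is thus determined by the $s_{\alpha\beta}$, and we subtract it. By Lemma 11(i), what remains is

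$$\sum_{|\alpha|=i,\,|\beta|=j}\Big(\sum_A\frac{\Gamma_{CA}}{m_A}\,y_{A\alpha\beta}\Big)\,e^\alpha\otimes e^\beta.$$

This determines the inner sums for every $C$. Applying $I-M$ to them gives $y_{A\alpha\beta}/m_A$, and hence $y_{A\alpha\beta}$.

In both parts, the number of rounds is bounded in terms of $d$, and each round is a linear map with entries bounded by $K^{O(1)}$. ∎

## 5. Learning Algorithms for Bilateral Grammars

### 5.1. Computing with Estimates

We truncate series after degree $D$, where $D=d+1$ for Theorem 5 and $D=2$ for Theorem 6. The coefficient of $u'\otimes v'$ in $m_cZ_c$ is the expected number of occurrences of $u'cv'$ as a scattered subsequence of a sentence.

The learner begins by averaging, over its sample, the counts of all subsequences of length at most $D+1$. By Lemma 7, Chebyshev's inequality and a union bound, $K^{O(1)}/(\eta^2\delta)$ sentences give all these expectations to within $\eta$, with probability at least $1-\delta/3$. Assume this has happened.

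Call a quantity *known* if the learner can compute it with error at most $K^{O(1)}\sqrt\eta$. Thus $m_c$, $Z_c$, $\kappa_c$ and $X_t$ are known. All quantities we use have size at most $K^{O(1)}$. They remain known under a bounded number of rounds of the following operations:

- sums of polynomially many terms, and products;
- division by a number of size at least $K^{-O(1)}$;
- inversion of a truncated series $1+x$ with constant term 1, as $\sum_{j\le D}(-x)^j$;
- finding the coefficients of a known vector in the span of a known, stably independent family, by least squares.

A test is *safe* if it need only distinguish a known quantity that is zero from one of size at least $K^{-O(1)}$. We take $\eta=\varepsilon^2K^{-C}$, with $C$ a sufficiently large constant. All safe tests below are then answered correctly by comparison with a threshold.

We also use a version of the vertex test of Arora et al. (2012).

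LEMMA 15. *Let $(v_i)$ be stably independent. Suppose polynomially many points are known, each a convex combination of the $v_i$ in which every weight is zero or at least $K^{-O(1)}$. Suppose every $v_i$ is among these points. Then one can determine in polynomial time which points equal some $v_i$, and group them accordingly.*

*Proof.* Call the $v_i$ vertices. Every point other than $v_i$ gives it weight at most $1-K^{-O(1)}$. By stable independence, there is a $\tau=K^{-O(1)}$ such that each vertex is at distance at least $\tau$ from the convex hull of the points different from it. We may assume that all errors are less than $\tau/4$.

For each estimated point, form the convex hull of the estimated points more than $\tau/2$ away from it. Accept the point if its distance from this hull exceeds $\tau/2$, or if the hull is empty. This distance is computed by linear programming.

A vertex is accepted, by the choice of $\tau$. For a non-vertex, the hull includes estimates of all the vertices, so the distance is less than $\tau/2$. Finally, two accepted points are equal exactly when their estimates are within $\tau/2$ of each other. ∎

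### 5.2. Finding the Categories

Both algorithms begin with the same four steps. These require no bound on the width. Call a word *pure* if all its rules have the same result, and let $\Sigma_A$ be the set of pure words with result $A$.

**Step 1. Compare covariances.** Let $\theta=K^{O(1)}\eta$ bound the error in the estimates of the $\kappa_c$. Let $\mathcal F$ consist of the functions $f_{cc'}$ for which the estimates of $\kappa_c$ and $\kappa_{c'}$ differ by at most $2\theta$.

By Lemma 10, $\mathcal F$ contains every $f_A$. By the Key Lemma, every $f\in\mathcal F$ satisfies

$$|\mathrm Ef(w_B)|\le4K\sqrt\theta\quad\text{for all }B\in N.\tag{5}$$

**Step 2. Find the sets $\Sigma_A$.** For each word $c$, compute the vector $h_c=(\mathrm E_cf(u))_{f\in\mathcal F}$. Define $h_B$ analogously for each category $B$. A rule has at most $K^2$ left arguments, so Lemma 8 and (5) give

$$\Big\|h_c-\sum_B\nu_c(B)h_B\Big\|\le4K^3\sqrt\theta.$$

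The points $\sum_B\nu_c(B)h_B$ are therefore known.

The $h_B$ are stably independent. Indeed, their coordinates at the $f_A$ form the matrix $(\Gamma_{AB}/m_B)$, whose inverse is $\mathrm{diag}(m_B)(I-M)$. Each $h_B$ occurs among the points, because witnesses are pure. Lemma 15 now yields the sets $\Sigma_A$.

**Step 3. Find the context series $Z_A$.** Let $c\in\Sigma_A$. By Lemma 8, the mean length $\mathrm E_c|u|$ equals $\mathrm E_A|u|$ if no rule of $c$ has a left argument. Otherwise it is larger by at least $K^{-2}$. The first case occurs for a witness. So a word $l\in\Sigma_A$ minimizing the estimated mean length has no left arguments. Similarly, find $r\in\Sigma_A$ with no right arguments.

Now $\mathrm E_r[v]=\mathrm E_A[v]$. Hence, for each $c\in\Sigma_A$, we know the series

$$P_c:=\mathrm E_c[v]\,\big(\mathrm E_r[v]\big)^{-1}=\sum_{\pi=(A\to LcR)}\frac{m_\pi}{m_c}X_R.$$

By (3), we also know $Z_A=Z_l\triangleleft(1,P_l^{-1})$.

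**Step 4. Find the phrase series $X_B$.** Each $X_B$ is among the $P_c$, because $B$ has a witness with right list $B$. We must recognize it.

Let $s_j(P)$ denote the sum of the coefficients of degree $j$ in $P$. Discard the pure words with $P_c=1$. This is a safe test, since otherwise $K^{-2}\le s_1(P_c)\le K^3$.

For each remaining pure word, divide the linear part of $P_c$ by $s_1(P_c)$. The result is a convex combination of the vectors $e_B/s_1(X_B)$, with each weight zero or at least $K^{-5}$. These vectors are stably independent by Lemma 13, and all of them occur. Lemma 15 therefore finds one group of words for each $B$, consisting of the remaining words whose right arguments are all of category $B$.

For a word in the group of $B$,

$$P_c=\sum_jq_jX_B^{\,j}=1+\beta_1x_B+\beta_2x_B^2+\cdots.$$

Here the $q_j$ are probabilities, each zero or at least $K^{-2}$, and $\beta_i=\sum_jq_j\binom ji$. Consequently

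$$\frac{s_2(P_c)}{s_1(P_c)}=\frac{s_2(X_B)}{s_1(X_B)}+\frac{\beta_2}{\beta_1}\,s_1(X_B).$$

The last term is zero if $q_j=0$ for all $j\ge2$, as it is for the witness. Otherwise it is at least $K^{-4}$. Safe tests thus select the words of the group that minimize this ratio.

For the selected words, $s_1(P_c)=q_1s_1(X_B)$, where $q_1=1$ or $q_1\le1-K^{-2}$. Choose one, $c_B$, maximizing the estimate of $s_1(P_c)$. Then $P_{c_B}=X_B$.

The categories have now been found twice: as results in Step 2, and as arguments in Step 4. It remains to match the two lists and to find the rules. In the second list, $t$ is recognized by comparing the $e_B$ with the mean word counts of a sentence. This is safe by Lemma 13.

### 5.3. The Rigid First-Order Case

*Proof of Theorem 6.* Every word is now unambiguous, and Step 2 gives its result $A$. Subtract the mean word counts of the left context of $A$ from those of $c\in\Sigma_A$. By Lemma 8, the difference is the sum of the $e_B$ over the list $L_c$. By Lemma 13 and rounding, we obtain the multiplicity of each category in $L_c$. The same works for $R_c$.

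There are no phrasal rules, so the linear part of the left side of (4) equals $m_Ae_A$. This vector is now known, and it matches the two lists of categories.

It remains to order the arguments. We use a count invariant in the sense of van Benthem (1991). Put

$$\phi(c)=1-|L_c|-|R_c|,$$

and extend $\phi$ additively to strings. A tree has one more node than it has edges, so $\phi(w)=1$ for every phrase $w$ of every category.

For a complex number $\omega$ of modulus 1, define

$$T_\omega(c_1\ldots c_j)=\sum_{i=1}^j\omega^{\phi(c_1\ldots c_{i-1})}\,c_i\ \in\mathbb C^\Sigma,\qquad e_B(\omega)=\mathrm E\,T_\omega(w_B).$$

Then $T_\omega(ww')=T_\omega(w)+\omega^{\phi(w)}T_\omega(w')$.

Let $c\in\Sigma_A$ have $R_c=B_1\ldots B_j$, and let $r\in\Sigma_A$ have no right arguments. Lemma 8 gives

$$\mathrm E_cT_\omega(v)-\omega^j\,\mathrm E_rT_\omega(v)=\sum_{i=1}^j\omega^{i-1}e_{B_i}(\omega).\tag{6}$$

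We have $\|T_\omega(v)\|\le|v|$. So a fresh sample of polynomial size makes the left side known for all words and all roots of unity of order at most $K^2$, except with probability $\delta/3$. Taking $c=c_B$ shows that the $e_B(\omega)$ are known as well.

These vectors are stably independent. Conditioning on the top rule gives

$$e_A(\omega)=\sum_{\pi=(A\to LcR)}p_\pi\,\omega^{|L|}c+\sum_BM_{AB}(\omega)\,e_B(\omega).$$

Each occurrence of $B$ in a rule $\pi$ with result $A$ contributes $p_\pi$ times a power of $\omega$ to $M_{AB}(\omega)$. Thus $|M_{AB}(\omega)|\le M_{AB}$, so $I-M(\omega)$ is invertible. The proof of Lemma 13 applies with $M(\omega)$ in place of $M$.

From (6) we therefore know, for each $B$, the number

$$\sum_{i:\,B_i=B}\omega^{i-1}.$$

Evaluate it at the $j$th roots of unity and invert the discrete Fourier transform. The resulting coefficients are 0 or 1, so rounding gives the positions of $B$ in $R_c$. The mirror image of this procedure orders $L_c$.

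All rules have been found, and the frequency of the rule of $c$ is the known number $m_c$. The probabilities and the running time are treated as in the last two paragraphs of the next proof. ∎

### 5.4. The General Case

*Proof of Theorem 5.* After Steps 1–4, continue as follows.

**Step 5. Find the lexical rules.** Form $Z_A\triangleleft(X_L,X_R)$ for all $A,L,R$ with $|L|+|R|\le d$. Here $A$ is named by Step 2, and the members of $L$ and $R$ are named by Step 4. This family has $K^{O(1)}$ members. It is known, and it is stably independent by Lemma 14(ii).

Expand each $m_cZ_c$ in this family. By (3), the coefficient at $(A,L,R)$ is $m_\pi\ge1/K$ if $\pi=(A\to LcR)$ is a rule, and zero otherwise. Safe tests give all the lexical rules.

**Step 6. Find the phrasal rules.** For each $A$, the left side of (4) is now known. Expand it in the $X_\alpha$ with $|\alpha|\le d$, using Lemma 14(i).

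By (4), there is exactly one positive coefficient, namely $m_A\ge1/K$ at $X_A$. This matches the two names of $A$. The other nonzero coefficients are the numbers $-m_\pi\le-1/K$, one for each phrasal rule with result $A$. Safe tests give these rules.

All rules have now been found, and all the $m_\pi$ are known. Normalize their estimates over each result to obtain probabilities $\hat p_\pi$. Couple the true and the estimated derivation so that they choose the same rule as long as possible. The probability that they ever differ is at most $K\sum_\pi|p_\pi-\hat p_\pi|$. This is at most $\varepsilon$ by the choice of $\eta$.

The computation consists of counting subsequences of bounded length, and solving linear systems and linear programs of polynomial size to polynomial precision. By Markov's inequality, the total length of the sample is polynomially bounded except with probability $\delta/3$. The learner stops if it exceeds its polynomial time bound. ∎

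Knowledge of $K$ is not needed for convergence.

COROLLARY 16. *For each $d$, one learner identifies in the limit, with probability 1, the rules of every bilateral system of width at most $d$ that is $K$-bounded for some $K$, from a stream of independent sentences.*

*Proof.* As enough sentences become available, run the algorithm for $K=2,3,\ldots$, with $\delta=K^{-2}$ and $\varepsilon=1/2$. Name each category by its alphabetically first pure word, and conjecture the rules from the latest run. For all large $K$ the target is $K$-bounded. By the Borel–Cantelli lemma, almost surely only finitely many runs fail. ∎

## 6. Discussion: How Much Additional Information Is Needed?

Kanazawa proposed *disambiguated strings*, in which every word carries a mark distinguishing its different types, as a more plausible input than trees. Such strings are the sentences of a rigid grammar with the same categories.

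Suppose that a grammar has lexical rules of the four forms in Definition 3 for every category, but that their words are ambiguous. Theorem 5 then gives an efficient learner from disambiguated strings, for each fixed width. In fact, most of the marks are unnecessary. It is enough to mark at most four lexical entries per category, and the learner need not know which symbols carry marks.

An arbitrary $K$-bounded rule system can also be made bilateral by adding optional particles. For every $A$, add new words with rules $A\to a_AA$ and $A\to Ab_A$, each of probability $\gamma\le1/4$, and multiply the old probabilities by $1-2\gamma$. The new system is $\lceil K/\gamma\rceil$-bounded. Deleting the particles from its sentences gives exactly the old distribution. Thus, at any fixed width, rare and unpaired particles are enough to make the rules of any stochastic categorial grammar efficiently recoverable.

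Some restriction is necessary for recovering rules. The rigid grammars $\{a\mapsto t/x,\ b\mapsto x\}$ and $\{a\mapsto x,\ b\mapsto x\backslash t\}$ have different rules, and both generate only $ab$. Nor can the witnesses simply be allowed to be ambiguous. The Appendix shows that two types per word then suffice to encode a problem generally believed to be intractable.

We have not settled whether the string distributions of *all* rigid stochastic grammars can be learned in polynomial time. Lemma 10 holds for all of them. Without witnesses, however, different categories can have the same context covariance, and a learner would have to choose consistently among equivalent analyses.

## Appendix

## 7. Reduction from Noisy Parity

In the problem of *learning parity with noise*, one must find $s\in\{0,1\}^h$ from independent pairs $(x,y)$. Here $x$ is uniform in $\{0,1\}^h$, and $y$ is $s\cdot x\bmod2$, flipped with probability $1/4$. We adapt the encoding of this problem by probabilistic automata due to Kearns et al. (1994).

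PROPOSITION 17. *Consider the $K$-bounded first-order grammars of width 1 that assign at most two types to each word and satisfy Definition 3 without the requirement of unambiguity. Suppose that an algorithm, in time polynomial in $K$ and with probability at least $2/3$, learns from their sentences a polynomial-time computable function $\hat P$ with*

$$\sum_w|\hat P(w)-\Pr(w_t=w)|\le1/20.$$

*Then parity with noise can be learned in randomized polynomial time.*

*Proof.* Use categories $A_{i,b}$ for $0\le i\le h$ and $b\in\{0,1\}$, with $t=A_{0,0}$, omitting the unreachable ones. Give probability $1/4$ to each of the rules

$$A_{i,b}\to l_i\,A_{i,b},\qquad A_{i,b}\to A_{i,b}\,r_i,$$

and, for $i<h$ and $j\in\{0,1\}$, to

$$A_{i,b}\to c_{i+1,j}\;A_{i+1,\;b\oplus js_{i+1}}.$$

Add $A_{h,b}\to o_b$ with probability $3/8$, and $A_{h,b}\to o_{1-b}$ with probability $1/8$.

Each word has at most two types, and $l_i,r_i$ provide rules of the required forms. A derivation has at most $2(h+1)$ rule applications on average. Each reachable category is entered with probability at least $1/2$, and then occurs twice on average. So the grammar is $(2h+8)$-bounded.

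A sentence has the form

$$l_0^{\,*}\,c_{1,x_1}\,l_1^{\,*}\cdots c_{h,x_h}\,l_h^{\,*}\;o_y\;r_h^{\,*}\cdots r_0^{\,*},$$

where $(x,y)$ is a noisy parity example. The exponents are independent of $(x,y)$, and their distribution does not depend on $s$. Sentences can therefore be simulated from parity examples, and we obtain $\hat P$.

To predict $s\cdot x$, draw the exponents and choose the value of $y$ whose sentence has the larger value of $\hat P$. The true probabilities of the two sentences differ by half the probability of $x$ and the exponents. A wrong prediction requires at least that much total error on the two sentences. Hence the prediction fails with probability at most $1/10$ for uniform $x$.

Comparing the predictions for $x$ and for $x$ with its $i$th bit flipped gives $s_i$ with probability at least $4/5$. Repetition and majority vote recover $s$. ∎
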